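# The Worst-Case Cost of Armijo Backtracking in a Modified Limited Memory BFGS Algorithm for Non-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Yang and Xiao proved the global convergence, on non-convex problems, of a limited memory BFGS algorithm that combines Armijo backtracking with the Li–Fukushima shift $\bar C\|g_k\|^\mu$. We determine how slow this convergence can be. Fix $\mu>0$, a memory $m\ge4$, a dimension $n\ge m+1$ and the initial matrix $H_0=I$. Consider the functions whose gradient Lipschitz constant and initial optimality gap are bounded by sufficiently large constants. On this class, the worst-case number of iterations needed to reach $\|g_k\|\le\epsilon$ has exact order $\epsilon^{-(2+3\mu)}$. The lower bound holds for every choice of the backtracking parameters, and the upper bound holds for every memory. In contrast, $O(\epsilon^{-(2+2\mu)})$ iterations suffice with a Wolfe line search or, in fixed dimension, with full memory. In this setting, replacing the Wolfe search by backtracking therefore costs a polynomial factor.

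**Key words:** unconstrained optimization, limited memory BFGS method, Armijo line search, Wolfe line search, worst-case complexity, lower bound.

**AMS subject classifications:** 90C30, 90C53, 90C60, 65K05

## 1. Introduction

We study the number of iterations needed to find an approximate critical point of

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous gradient, but need not be convex. Write $g_k=\nabla f(x_k)$. A quasi-Newton method sets $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-H_kg_k$, and builds $H_k$ from the differences $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Without convexity the BFGS method can fail [3, 4, 12]. Li & Fukushima [9] restored convergence by replacing $y_k$ with

$$\widehat y_k=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^\top y_k}{\|s_k\|^2},0\Big\}.\tag{1.2}$$

The limited memory BFGS (L-BFGS) method [10, 13] keeps only the last $m$ pairs. Xiao, Li & Wei [19] combined it with (1.2) and a Wolfe line search. To save the gradient evaluations made inside that search, Shi, Yang & Xiao [17] used Armijo backtracking instead, and proved that $\liminf_k\|g_k\|=0$ still holds. Their theorem gives no rate.

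The usual estimates for L-BFGS bound each matrix separately and are exponential in $m$. An explicit form is given by Mannel [11, Lemma 4.1]. Applied to (1.2), they give a power of $1/\epsilon$ that grows linearly with $m$. Conditioning bounds for a safeguarded L-BFGS method are studied in [8]. For full BFGS on convex functions, global complexity bounds were obtained in [5, 6, 15]. For regularized quasi-Newton methods, sharp non-convex bounds are known under assumptions on the model Hessians; see [14] and its references. We know of no earlier sharp bound for the algorithm of [17].

Let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$, and let $\mu>0$. The table summarizes our worst-case bounds, with the dimension, the parameters, the Lipschitz constant and the initial gap held fixed.

| Memory | Line search | Worst-case $N(\epsilon)$ |
|---|---|---|
| $m\ge4$ | Armijo | $\Theta(\epsilon^{-2-3\mu})$ |
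| $m\ge1$ | Armijo | $O(\epsilon^{-2-3\mu})$ |
| $m\ge1$ | Wolfe | $O(\epsilon^{-2-2\mu})$ |
| full | Armijo | $O(\epsilon^{-2-2\mu})$ |

The main result is the lower bound in the first row. It assumes $H_0=I$, $n\ge m+1$, and that the Lipschitz constant and the gap are sufficiently large. For $\mu=1$, the algorithm of [17] can thus require order $\epsilon^{-5}$ iterations. Its Wolfe version needs $O(\epsilon^{-4})$, and steepest descent needs $O(\epsilon^{-2})$.

Prescribing iterates and gradients, and then interpolating a function, is the approach of Dai [3], Mascarenhas [12] and Cartis, Gould & Toint [2]. Here the data must satisfy the L-BFGS recursion exactly, starting from an empty memory, and every steplength must be the one that backtracking selects. We obtain such data from a fixed point theorem. The upper bounds use the potential of Byrd & Nocedal [1], scaled as in [5, 6].

Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the example, and Section 5 concludes. Norms are Euclidean or spectral.

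## 2. Preliminaries

For a pair with $s^\top\widehat y>0$, the BFGS update of a positive definite matrix $H=B^{-1}$ is

$$H_+=V^\top HV+\frac{ss^\top}{s^\top\widehat y},\qquad V=I-\frac{\widehat ys^\top}{s^\top\widehat y},\qquad B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{\widehat y\widehat y^\top}{s^\top\widehat y}.\tag{2.1}$$

The function $\psi(B)=\operatorname{tr}B-\ln\det B-n$ is nonnegative. By the trace and determinant formulas for (2.1) (see [1]), for every $T>0$,

$$\psi(B_+/T)-\psi(B/T)=\frac1T\Big(\frac{\|\widehat y\|^2}{s^\top\widehat y}-\frac{\|Bs\|^2}{s^\top Bs}\Big)+\ln\frac{s^\top Bs}{s^\top\widehat y}.\tag{2.2}$$

We need the two-loop recursion [13] in a form that separates directions from lengths.

**Lemma 2.1.** *Let $H$ be obtained from $I$ by the updates with $(s_i,\widehat y_i)$, $j\le i<k$. Let $s_i$ and $\widehat y_i$ be multiples of $p_i$ and $z_i$, and put $\varrho_i=(s_i^\top z_i)^2/s_i^\top\widehat y_i$. Then $Hg=r_k$, where*

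$$q_k=g,\qquad \lambda_i=\frac{p_i^\top q_{i+1}}{p_i^\top z_i},\qquad q_i=q_{i+1}-\lambda_iz_i,\tag{2.3}$$

*and the $r_i$ are uniquely determined by*

$$r_j=q_j,\qquad r_{i+1}\in r_i+\mathbb Rp_i,\qquad z_i^\top r_{i+1}=\varrho_i\lambda_i.\tag{2.4}$$

*With $W=V_{k-1}^\top\cdots V_j^\top$ we have $q_j=W^\top g$, and setting all $\varrho_i=0$ in (2.4) gives $r_k=WW^\top g$. If $z_i^\top p_l=0$ for $j\le i<l<k$, then $W$ is the projector onto $\{z_j,\dots,z_{k-1}\}^\perp$ along $\operatorname{span}\{p_j,\dots,p_{k-1}\}$.*

*Proof.* We have $q_i=V_iq_{i+1}$. Let $H^{(i)}$ be the matrix before update $i$. By (2.1), the vectors $r_i=H^{(i)}q_i$ satisfy (2.4). When $\varrho_i=0$, (2.4) reads $r_{i+1}=V_i^\top r_i$.

Under the last hypothesis, $V_i^\top p_l=p_l$ for $i<l$ and $V_l^\top p_l=0$, so $Wp_l=0$. Also, $W$ fixes every vector orthogonal to all the $z_i$. These two subspaces are complementary, because $(z_i^\top p_l)$ is a nonsingular triangular matrix. $\square$

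We also use two classical results.

**Theorem 2.1.** *(Schauder–Tychonoff, [16, Theorem 5.28]) A continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point.*

**Theorem 2.2.** *[18, Chapter VI, Theorem 2] For a nonempty closed set $F\subset\mathbb R^n$ there is a smooth function $d_F$ on $\mathbb R^n\setminus F$ with*

$$c_1\operatorname{dist}(x,F)\le d_F(x)\le c_2\operatorname{dist}(x,F),\qquad |\partial^ad_F(x)|\le C_a\operatorname{dist}(x,F)^{1-|a|}$$

*for every multi-index $a$. The positive constants do not depend on $F$.*

Extend $d_F$ by zero on $F$. Then $d_F^2$ has gradient $O(\operatorname{dist}(x,F))$, and its Hessian is bounded off $F$. Hence its gradient is Lipschitz on $\mathbb R^n$, with a constant independent of $F$.

## 3. Algorithm and its complexity

### 3.1. Algorithm

The *parameters* are $m\ge1$, $\bar C,\mu,\tilde\alpha>0$, $\delta,\rho\in(0,1)$, and a positive definite matrix $H_0=B_0^{-1}$.

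**Algorithm 3.1.** *([17, Algorithm 3.2])*

Step 0. Take $x_0\in\mathbb R^n$ and $k=0$.

Step 1. Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

Step 2. Let $\alpha_k$ be the largest number in $\{\tilde\alpha\rho^j:j=0,1,\dots\}$ for which

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^\top d_k.\tag{3.1}$$

Step 3. Put $x_{k+1}=x_k+\alpha_kd_k$ and form $\widehat y_k$ by (1.2).

Step 4. Obtain $H_{k+1}=B_{k+1}^{-1}$ from $H_0$ by applying (2.1) with the last $\min\{k+1,m\}$ pairs, oldest first. Increase $k$ by one and return to Step 1.

The *Wolfe version* accepts any $\alpha_k>0$ that satisfies (3.1) and $g_{k+1}^\top d_k\ge\delta'g_k^\top d_k$, where $\delta<\delta'<1$. The *full memory version* keeps Step 2 and uses all previous pairs in Step 4.

**Assumption 3.1.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.*

### 3.2. Upper bounds

Fix an integer $N$ with $1\le N\le N(\epsilon)$, and put

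$$\tau=\bar C\epsilon^\mu,\quad \bar L=L+\bar C(2L\Delta)^{\mu/2},\quad M=\bar L^2/\tau,\quad K=\|B_0\|+mM,\quad T=2+\|H_0\|M.$$

Thus $M$, $K$ and $T$ are $O(\epsilon^{-\mu})$. Write $R_k=s_k^\top B_ks_k/\|s_k\|^2$.

**Lemma 3.1.** *Under Assumption 3.1, all three versions satisfy $s_k^\top\widehat y_k\ge\tau\|s_k\|^2$ and $\|\widehat y_k\|\le\bar L\|s_k\|$ for $k<N$. With backtracking,*

$$\alpha_k=\tilde\alpha\quad\text{or}\quad\alpha_k\ge2\rho(1-\delta)R_k/L.\tag{3.2}$$

*With limited memory, $\|B_k\|\le K$ for $k<N$, and*

$$\sum_{k<N}\alpha_k\le\frac{K\Delta}{\delta\epsilon^2}.\tag{3.3}$$

*Proof.* The first inequality follows from (1.2). The vector $\widehat y_k-\bar C\|g_k\|^\mu s_k$ is either $y_k$ or its orthogonal projection on $s_k^\perp$. Since $\|g_k\|^2\le2L\Delta$, the second inequality follows.

Every steplength at most $2(1-\delta)R_k/L$ satisfies (3.1), which gives (3.2). Each update increases $\|B\|$ by at most $M$, so $\|B_k\|\le K$. Then (3.1) gives $f(x_k)-f(x_{k+1})\ge\delta\alpha_k\epsilon^2/K$, and (3.3) follows by summation. $\square$

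The next lemma replaces a bound on each $H_k$ by a bound on a geometric mean.

**Lemma 3.2.** *Under Assumption 3.1, both limited memory versions satisfy*

$$\prod_{k<N}\frac{s_k^\top B_ks_k}{s_k^\top\widehat y_k}\ge T^{-N}.$$

*Proof.* After the substitution $s\mapsto H_0^{-1/2}s$, $\widehat y\mapsto H_0^{1/2}\widehat y$, we may assume that $H_0=I$ and $\|\widehat y_k\|^2\le(T-2)s_k^\top\widehat y_k$. Put $k'=\max\{0,k-m\}$ and $W_{k,i}=V_{k-1}^\top\cdots V_i^\top$. Then

$$H_k=W_{k,k'}W_{k,k'}^\top+E_k,\qquad E_k=\sum_{i=k'}^{k-1}\frac{W_{k,i+1}s_is_i^\top W_{k,i+1}^\top}{s_i^\top\widehat y_i}.$$

Choose a unit vector $v_k$ of which $W_{k,k'}^\top B_ks_k$ is a multiple. The matrix $G_k=W_{k,k'}v_kv_k^\top W_{k,k'}^\top+E_k$ then satisfies $G_kB_ks_k=s_k$.

We define auxiliary matrices, starting from $I/T$. For $i=0,\dots,N-1$, add $v_kv_k^\top$ for every $k<N$ with $k'=i$, call the result $X_i$, and then apply the update $H\mapsto H_+$ with $(s_i,\widehat y_i)$. This update preserves the semidefinite order, so $X_k\succeq G_k\succeq0$. Hence $G_kX_k^{-1}G_k\preceq G_k$, and

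$$s_k^\top X_k^{-1}s_k\le s_k^\top B_ks_k.$$

Now follow $\psi(X^{-1}/T)$, which starts at zero. By (2.2), update $k$ changes it by at most $(T-2)/T+\ln(s_k^\top B_ks_k/s_k^\top\widehat y_k)$. Consider an addition of $vv^\top$, and let $a=v^\top X^{-1}v$. Since $\|X^{-1}v\|\ge a$, the change is

$$-\frac{\|X^{-1}v\|^2}{T(1+a)}+\ln(1+a)\le\frac2T-\frac{1+a}T+\ln(1+a)\le\frac2T-1+\ln T.$$

There are $N$ additions and $N$ updates, and the final value is nonnegative. Summing the changes proves the lemma. $\square$

**Theorem 3.1.** *Let Assumption 3.1 hold, with $L$, $\Delta$ and the parameters fixed.*

*(a) For every $m\ge1$, Algorithm 3.1 has $N(\epsilon)=O(\epsilon^{-2-3\mu})$.*

*(b) For every $m\ge1$, the Wolfe version has $N(\epsilon)=O(\epsilon^{-2-2\mu})$.*

*(c) For fixed $n$, the full memory version has $N(\epsilon)=O(\epsilon^{-2-2\mu})$.*

*Proof.* (a) Lemmas 3.1 and 3.2 give $N\le\sum_{k<N}\big(1+\ln(TR_k/\tau)\big)$. If $\alpha_k=\tilde\alpha$, we bound the summand by $1+\ln(TK/\tau)$. Otherwise we bound it by $TR_k/\tau$ and use (3.2). By (3.3),

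$$N\le\frac{K\Delta}{\delta\epsilon^2}\max\Big\{\frac{1+\ln(TK/\tau)}{\tilde\alpha},\ \frac{LT}{2\rho(1-\delta)\tau}\Big\}.\tag{3.4}$$

(b) The curvature condition gives $s_k^\top\widehat y_k\ge s_k^\top y_k\ge(1-\delta')s_k^\top B_ks_k/\alpha_k$. Lemma 3.2 and the arithmetic–geometric mean inequality yield $\sum_{k<N}\alpha_k\ge(1-\delta')N/T$. Now apply (3.3).

(c) Put $\phi_k=\|B_ks_k\|^2/s_k^\top B_ks_k=\|g_k\|^2/g_k^\top H_kg_k$. Then $\phi_k\ge R_k$, and (3.1) gives $\sum_{k<N}\alpha_k/\phi_k\le\Delta/(\delta\epsilon^2)$. By (2.2), step $k$ changes $\psi(B_k/M)$ by at most $1-\phi_k/M+\ln(R_k/\tau)$.

If $\alpha_k<\tilde\alpha$, two uses of $\ln x\le x-1$ bound this change by $-1+MR_k/(\tau\phi_k)$, and (3.2) applies. If $\alpha_k=\tilde\alpha$, put $A=(27M^3/\tau)^{1/2}=O(\tau^{-2})$ and use

$$\ln\frac{R_k}\tau\le\ln\frac{\phi_k}\tau=3\ln\frac{\phi_k}{3M}+2\ln\frac A{\phi_k}\le\frac{\phi_k}M-5+\frac{2A}{\phi_k}.$$

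In both cases the change is at most $-1+O(\tau^{-2})\alpha_k/\phi_k$. Hence $N\le\psi(B_0/M)+O(\tau^{-2}\epsilon^{-2})$, and the first term is $O(\ln(1/\epsilon))$. $\square$

**Remark 3.1.** Counting evaluations instead of iterations adds only a logarithm to (b), if the doubling and bisection search of [7] is used. Doubling ends once $\alpha>K\Delta/(\delta\epsilon^2)$. In any bracket $[a,b]$, condition (3.1) fails at $b$, while at $a$ it holds and the curvature condition fails. Lipschitz continuity then forces $b-a\ge2(\delta'-\delta)R_k/L$. Since $\|V_i\|\le\bar L/\tau$, we have $1/R_k\le\|H_k\|=O(\tau^{-2m})$. Each search therefore uses $O(\ln(1/\epsilon))$ evaluations.

## 4. A slowly convergent example

In this section $m\ge4$ and $H_0=I$. We carry out the construction with $n=m+1$.

The gradient will stay close to $\epsilon_ke$ for a fixed unit vector $e$. With $\eta_k$ of order $\epsilon_k^{\mu/2}$, the steps will have slope of order $\eta_k^3$ relative to $e^\perp$ and length of order $\eta_k^3\epsilon_k$. Each step then lowers $f$ by an amount of order $\eta_k^6\epsilon_k^2$, that is, of order $\epsilon_k^{2+3\mu}$. To make L-BFGS select these steps, we take each $\widehat y_i$ nearly orthogonal to the next $m$ of them.

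### 4.1. Constants and directions

We choose six constants in the following order, each in terms of the parameters and the earlier choices:

$$\Gamma\text{ large},\quad\eta_0\text{ small},\quad\Gamma_1\text{ large},\quad\theta\text{ small},\quad\kappa\text{ large},\quad\nu\text{ small}.$$

The constants in $O(\cdot)$ and $\asymp$ depend only on the parameters. Those in $O_*(\cdot)$ may also depend on $\Gamma,\eta_0,\Gamma_1$.

Set $\bar\epsilon=(\kappa\eta_0^2/\bar C)^{1/\mu}$ and $c_0=\nu(\bar C/\kappa)^3$. Call a positive sequence $\{\epsilon_k\}$ *admissible* if

$$\epsilon_0=\bar\epsilon,\qquad0\le\epsilon_k-\epsilon_{k+1}\le c_0\epsilon_k^{1+3\mu},\qquad S:=\sum_{k\ge0}\epsilon_k^{2+3\mu}<\infty.\tag{4.1}$$

Put $P=8n$. Fix an admissible sequence with $\epsilon_0=\dots=\epsilon_P$, and let $\epsilon_k=\bar\epsilon$ for $k<0$. Define

$$\eta_k=(\bar C\epsilon_k^\mu/\kappa)^{1/2},\qquad\ell_k=\nu\eta_k^3\epsilon_k.$$

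Then $\epsilon_k-\epsilon_{k+1}\le\nu\eta_k^6\epsilon_k$. Since $\nu$ is small, each of $\epsilon_k,\eta_k,\ell_k$ varies by a factor at most $2$ over any $2P$ consecutive indices. In estimates involving only nearby indices we simply write $\eta$.

Take an orthonormal basis $e,u_0,\dots,u_3,h_1,\dots,h_{m-4}$, with the index of $u$ read modulo $4$. Put $U=e^\perp$ and $h=\sum_ih_i$. For $j\in\mathbb Z$ define

$$v_j=u_{j-1}+u_{j+1}+h,\qquad a_j=u_j,\qquad b_j=-u_j+\bar\eta_jv_j.$$

We arrange these vectors in a sequence $\{\sigma_k\}_{k\in\mathbb Z}$. The positions $k\equiv0,\dots,4\pmod n$ carry the *base terms* $\dots,a_0,b_0,a_1,b_1,\dots$ in order, with $\sigma_0=a_0$. The other positions carry $\sigma_{rn+4+i}=(-1)^rh_i$. The number $\bar\eta_j$ is $\eta_k$ at the position $k$ of $b_j$.

Replacing each $b_j$ by $-u_j$ gives a $P$-periodic sequence $\{\bar\sigma_k\}$. Every signed basis vector of $U$ occurs in it at least four times per period.

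A window $k-m,\dots,k$ contains each $h_i$ once, up to sign, together with five consecutive base terms. Since $v_{j-1}=v_{j+1}$, one of the following identities involves only vectors of that window:

$$-a_{j-1}+\frac{a_j+b_j}{\bar\eta_j}-a_{j+1}-h=0,\tag{4.2}$$

$$b_{j-1}+\frac{a_j+b_j}{\bar\eta_j}-a_{j+1}-\frac{\bar\eta_{j-1}}{\bar\eta_{j+1}}(a_{j+1}+b_{j+1})-h=0.\tag{4.3}$$

Write it as $\sum_{j=k-m}^k\gamma_{k,j}\sigma_j=0$. In $Z_k=\sum_j\gamma_{k,j}\eta_j^3$ the two coefficients of order $1/\eta$ dominate, so $Z_k>0$ and $Z_k\asymp\eta^2$. Define

$$\beta_{k,j}=-\frac{\gamma_{k,j}}{Z_k},\qquad p_k=\sigma_k-\eta_k^3e\quad(k\ge0),\qquad c_{l,i}=\sum_{j=i}^l\beta_{l,j}p_j\quad(0\le i\le l\le i+m).$$

The $p_k$ will be the search directions.

**Lemma 4.1.** *Let $i\ge0$.*

*(a) We have $c_{i+m,i}=e$, $\|c_{l,i}\|=O(\eta^{-3})$ and $e^\top c_{l,i}=O(1)$.*

*(b) We have $|\beta_{i,i}|\asymp|\beta_{i+m,i}|\asymp\eta^{-2}$. The number $\beta_{i+m,i}$ is positive if $\sigma_i$ is some $a_j$, and negative if $\sigma_i$ is some $b_j$.*

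*(c) The vectors $c_{i,i},\dots,c_{i+m,i}$ form a basis of $\mathbb R^n$, in which every unit vector of $U$ has coefficients $O(\eta)$.*

*Proof.* Parts (a) and (b) are read off from (4.2) and (4.3).

For (c), put $T_{l,i}=\sum_{j=i}^l\gamma_{l,j}\sigma_j$, so that $T_{i-1,i}=T_{i+m,i}=0$. We have $T_{l,i}=-Z_l\big(c_{l,i}-(e^\top c_{l,i})c_{i+m,i}\big)$ for $i\le l\le i+m$. It therefore suffices to express each basis vector of $U$ through these $T_{l,i}$ with coefficients $O(1/\eta)$.

If $\sigma_l=\pm h_r$ and $i\le l\le i+m$, the windows ending at $l-1$ and at $l$ have the same base terms. Hence $T_{l,i}-T_{l-1,i}=-h_r$. This represents every $h_r$ with bounded coefficients, and we may compute modulo the $h_r$.

By symmetry, assume that the first base term at or after position $i$ is $a_0$ or $b_0$. At the first four base positions $l\ge i$, the vectors $T_{l,i}$ are, in the first case,

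$$-u_0,\qquad-u_0-\bar\eta_{-2}v_0,\qquad u_3,\qquad u_3-\bar\eta_{-1}v_1,$$

and in the second case,

$$\frac{\bar\eta_{-2}}{\bar\eta_0}(u_0-\bar\eta_0v_0),\qquad u_3-\frac{u_0}{\bar\eta_0},\qquad u_3-\frac{u_0}{\bar\eta_0}-\bar\eta_{-1}v_1,\qquad u_0.$$

The omitted components along the $h_r$ are $O(1)$. In both cases $u_0,u_3,v_0,v_1$ are combinations of the four listed vectors with coefficients $O(1/\eta)$. Finally, $u_1=v_0-u_3-h$ and $u_2=v_1-u_0-h$. $\square$

### 4.2. The unknowns and the first loop

We number the iterations from $-m$, so that the memory is full at $k=0$. The first $m$ iterations need some preparation.

By Lemma 4.1, $p_0,\dots,p_m$ is a basis. Let $\bar z_{-m},\dots,\bar z_{-1}$ be the last $m$ vectors of its Gram–Schmidt orthonormalization. Then $\bar z_i\perp p_0,\dots,p_{i+m}$, and $e^\top\bar z_{-1}=\beta_{m,m}p_m^\top\bar z_{-1}\ne0$. Moreover, $\bar z_{-m}=v_0/\|v_0\|+O(\eta_0)$ and $|v_0^\top\bar\sigma_{P-1}|=1$.

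For $-m\le i<0$ put $z_i^0=\bar z_i+\varsigma_i\bar z_{-1}$. Let $\Pi_k$ be the orthogonal projector onto $\{z^0_{-m},\dots,z^0_{k-1}\}^\perp$. If all the $\varsigma_i$ are small, then $\bar z_{-1}^\top\Pi_ke\ne0$ for $-m\le k<0$. We can therefore choose them successively, depending only on $m$ and $\eta_0$, so that

$$(z_k^0)^\top\Pi_ke\ne0\quad(-m\le k<0),\qquad|(z^0_{-m})^\top\bar\sigma_{P-1}|\ge\frac{\|z_{-m}^0\|}{2\sqrt m}.\tag{4.4}$$

The unknowns are vectors $g_k$ for $k\ge-m$, and numbers $\xi_{l,i}$ for $i\ge-m$ and $\max\{0,i+1\}\le l\le i+m$. They range over the set

$$\mathcal B:\qquad\|g_k-\epsilon_ke\|\le\theta\eta_k^3\epsilon_k,\qquad|\xi_{l,i}|\le\theta\eta_i.$$

This set is convex, and it is compact in the product topology. Given a point of $\mathcal B$, put $\tau_k=\bar C\|g_k\|^\mu\asymp\kappa\eta_k^2$ and make the following definitions.

*The vectors $z_i$.* For $i\ge0$, define $z_i$ by

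$$z_i^\top e=1,\qquad z_i^\top c_{l,i+1}=\xi_{l,i}\quad(i<l\le i+m).$$

Since $\beta_{i+m,i}p_i=e-c_{i+m,i+1}$, Lemma 4.1 gives

$$z_i=e+O(\eta),\qquad z_i^\top p_i=\frac{1-\xi_{i+m,i}}{\beta_{i+m,i}}.\tag{4.5}$$

For $i<0$, put $z_i=z_i^0+\sum_{l=0}^{i+m}\xi_{l,i}c_l^*$, where $\{c_l^*\}$ is the basis dual to $\{c_{l,0}\}$.

*The first directions.* For $k=-m,\dots,-1$ in turn, run (2.3)–(2.4) with $g=g_k$, $j=-m$ and $\varrho_i=(z_i^\top p_i)^2/\tau_i$. Write the result as $-r_k=D_kp_k$, with $D_k>0$ and $\|p_k\|=1$.

For $i<0$, set $c_{l,i}=p_l$ if $i\le l<0$, and $c_{l,i}=c_{l,0}$ if $0\le l\le i+m$. For all $i\ge-m$ and $i<l\le i+m$ we now have

$$c_{i,i}\in\mathbb Rp_i,\qquad c_{l,i}-c_{l,i+1}\in\mathbb Rp_i,\qquad z_i^\top c_{l,i+1}=\begin{cases}\xi_{l,i},&l\ge0,\\ z_i^\top p_l,&l<0.\end{cases}\tag{4.6}$$

*The first loop.* For $k\ge0$, run (2.3) with $g=g_k$ and $j=k-m$. Denote its coefficients by $\lambda_{k,i}$ and its output $q_{k-m}$ by $w_k$. Define $\omega_{k,l}$ and $D_k$ by

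$$w_k=\sum_{l=k-m}^k\omega_{k,l}\,c_{l,k-m},\qquad D_k=-\omega_{k,k}\beta_{k,k}.\tag{4.7}$$

**Lemma 4.2.** *These quantities are well defined and continuous on $\mathcal B$, and they satisfy the following.*

*(a) There are numbers $D_k^0>0$, independent of the point of $\mathcal B$, such that $D_k^0/2\le D_k\le2D_k^0$ and $\epsilon_k/D_k^0=O_*(1)$.*

*(b) For $k\ge0$, $\omega_{k,l}/\omega_{k,k}=O_*(1)$ and $\lambda_{k,i}/\omega_{k,k}=O_*(1/\eta_k)$.*

*(c) For $k<0$, we have $e^\top p_k<0$, and both $1/|e^\top p_k|$ and $1/|z_k^\top p_k|$ are $O_*(1)$. Also $z_i^\top p_k=O_*(1/\kappa)$ for $i<k$. The angle between $p_k$ and $\bar\sigma_{P-1}$ is at least $1/(4\sqrt m)$.*

*Proof.* **The case $k\ge m$.** Put $Q_i(l)=q_i^\top c_{l,i}/\epsilon_k$ for $i\le l\le i+m$. By Lemma 4.1 and the definition of $\mathcal B$,

$$Q_k(l)=O(1),\qquad Q_k(k)=-\beta_{k,k}\eta_k^3(1+O(\theta)),\qquad|Q_k(k)|\asymp\eta.$$

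For $i<k$ we have $q_i\perp p_i$. Together with (4.5) and (4.6), this gives

$$\frac{\lambda_{k,i}}{\epsilon_k}=\frac{Q_{i+1}(i+m+1)-Q_{i+1}(i+m)}{1-\xi_{i+m,i}},$$

$$Q_i(i)=0,\qquad Q_i(l)=Q_{i+1}(l)-\frac{\lambda_{k,i}}{\epsilon_k}\,\xi_{l,i}\quad(i<l\le i+m).$$

Downward induction over the $m$ steps shows that all $Q_i(l)$ and $\lambda_{k,i}/\epsilon_k$ are $O(1)$. Each step therefore changes $Q_i(l)$ by $O(\theta\eta)$. Consequently

$$Q_{k-m}(l)=O(\theta\eta)\quad(l<k),\qquad e^\top w_k/\epsilon_k=Q_{k-m}(k)=Q_k(k)+O(\theta\eta).$$

By Lemma 4.1(c), the component of $w_k$ in $U$ has norm $O(\eta^2\epsilon_k)$. By the same lemma, this component contributes $O(\eta^3\epsilon_k)$ to each coefficient in (4.7). Hence

$$\omega_{k,k}=-\beta_{k,k}\eta_k^3\epsilon_k\big(1+O(\theta+\eta^2)\big),\qquad\omega_{k,l}=O(\eta^3\epsilon_k)\quad(l<k).$$

This proves (a) and (b), with $D_k^0=\beta_{k,k}^2\eta_k^3\epsilon_k\asymp\epsilon_k/\eta_k$.

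**The case $k<m$.** Divide $D_k$, $\lambda_{k,i}$ and $\omega_{k,l}$ by $\bar\epsilon$. All the quantities are then functions of finitely many of the variables $\xi_{l,i}$, $g_j/\bar\epsilon$ and $\varrho_i$, and these functions depend only on $m$ and $\eta_0$. We examine them at the reference point $\xi=0$, $g_j=\bar\epsilon e$, $\varrho=0$.

For $k<0$, we claim that $p_k=-\Pi_ke/\|\Pi_ke\|$ at this point. Assume this for the earlier indices. By (4.4) and Lemma 2.1, the vector $WW^\top e$ is defined and orthogonal to $z_{-m}^0,\dots,z_{k-1}^0$. It lies in the span of these vectors and $e$, so it is a multiple of $\Pi_ke$. Since $e^\top W\Pi_ke=\|\Pi_ke\|^2>0$, we have $W^\top e\neq0$ and $e^\top WW^\top e>0$. The multiple is therefore positive, which proves the claim.

In particular, $e^\top p_k<0$ for $k<0$. We have $p_{-m}=-e$, and $p_k\perp z^0_{-m}$ for $-m<k<0$. By (4.4), all these directions make an angle at least $1/(2\sqrt m)$ with $\bar\sigma_{P-1}$.

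At the reference point we also have $z_i^\top p_i\ne0$ and $z_i^\top p_l=0$ whenever $i<l\le i+m$. For $i\ge0$ this holds because $c_{i+1,i+1},\dots,c_{i+m,i+1}$ and $p_{i+1},\dots,p_{i+m}$ span the same space. It follows that, for $0\le k<m$, the vectors $p_{k-m},\dots,p_k$ form a basis. So do the vectors in (4.7).

Lemma 2.1 now gives $p_j^\top w_k=0$ for $k-m\le j<k$, and $p_k^\top w_k=p_k^\top g_k<0$. Thus $0<\|w_k\|^2=-D_k\,p_k^\top g_k$, and $D_k>0$.

For all $k<m$, let $D_k^0$ be the value of $D_k$ at the reference point. We have shown that all the functions are smooth near that point. The actual variables lie within $O_*(\theta+1/\kappa)$ of it. This proves every assertion except the bound on $z_i^\top p_k$.

Finally, when $\varrho=0$, Lemma 2.1 and induction give $z_i^\top p_k=0$ for $i<k<0$, for all nearby $\xi$ and $g$. Smoothness then gives $z_i^\top p_k=O_*(1/\kappa)$. $\square$

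### 4.3. An exact orbit

Put $\Lambda_k=\Gamma^{k\bmod P}\ell_k$ for $k\ge0$, and $\Lambda_k=\Gamma_1^{-k}\ell_0$ for $k<0$. Since $\Lambda_k/D_k^0=O_*(\nu)$, there is $\alpha_k\in\{\tilde\alpha\rho^j:j\ge0\}$ with $\rho\Lambda_k<\alpha_kD_k^0\le\Lambda_k$. This number does not depend on the point of $\mathcal B$. Define

$$s_k=\alpha_kD_kp_k,\qquad\text{so that}\quad\rho\Lambda_k/2\le\alpha_kD_k\le2\Lambda_k.\tag{4.8}$$

**Lemma 4.3.** *Some point of $\mathcal B$ has the following property. Put $y_k=g_{k+1}-g_k$, form $\widehat y_k$ by (1.2), and form the L-BFGS matrices with initial matrix $I$ and empty memory at $k=-m$. Then, for every $k\ge-m$, the search direction at iteration $k$ is $D_kp_k$.*

*Proof.* We construct a map $(g,\xi)\mapsto(g',\xi')$ of $\mathcal B$ into itself.

*New gradients.* Define

$$\tilde y_k=\frac{\tau_k\|s_k\|^2}{s_k^\top z_k}z_k,\qquad\widehat y_k=\chi_k\tilde y_k,\qquad y_k=\widehat y_k-(\tau_k+\upsilon_k)s_k,\tag{4.9}$$

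where the numbers $\chi_k\ge1$ and $\upsilon_k\ge0$ will satisfy $(\chi_k-1)\upsilon_k=0$. Then $s_k^\top y_k=((\chi_k-1)\tau_k-\upsilon_k)\|s_k\|^2$. Hence $\widehat y_k$ is exactly the modification (1.2) of $y_k$. By (4.5) and Lemma 4.2(c), $\|\tilde y_k\|=O_*(\kappa\ell_k)$.

For $k<0$, take $\chi_k=1$ and $\upsilon_k=0$. On each period $J=\{rP,\dots,rP+P-1\}$ with $r\geq 0$, we choose these numbers so that

$$\sum_{k\in J}y_k=(\epsilon_{rP+P}-\epsilon_{rP})e.\tag{4.10}$$

To do so, fix $2n$ distinct positions in $J$. The first $2m$ positions realize all the signed basis vectors of $U$ as $\bar\sigma_k$, and to them we attach the vectors $-s_k/\|s_k\|$. The other two carry some $a_j$ and some $b_j$, and to them we attach $\tilde y_k/\|\tilde y_k\|$. By (4.5) and Lemma 4.1(b), the attached vectors lie within $O(\eta)$ of the $2n$ signed basis vectors of $\mathbb R^n$. Label them $E_1^\pm,\dots,E_n^\pm$ accordingly.

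Let $R=(\epsilon_{rP+P}-\epsilon_{rP})e-\sum_{k\in J}(\tilde y_k-\tau_ks_k)$, and solve

$$R=2\|R\|\sum_iE_i^-+\sum_i\pi_iE_i^+$$

for the $\pi_i$. In terms of the coordinates $R_i$ of $R$, we get $\pi_i=R_i+2\|R\|+O(\eta\|R\|)\in[0,4\|R\|]$. Take each coefficient as $\upsilon_k\|s_k\|$ at the first $2m$ positions, and as $(\chi_k-1)\|\tilde y_k\|$ at the other two. Set all remaining $\upsilon_k$ and $\chi_k-1$ to zero.

These choices are continuous on $\mathcal B$, satisfy (4.10), and give $\|y_k\|=O_*(\kappa\ell_k)$. Define $g'$ by $g_0'=\bar\epsilon e$ and $g'_{k+1}-g_k'=y_k$ for $k\ge-m$. By (4.10), $g'_{rP}=\epsilon_{rP}e$ for all $r\ge0$. Since $\nu$ is chosen last,

$$\|g_k'-\epsilon_ke\|=O_*(\kappa\nu\eta_k^3\epsilon_k)\le\theta\eta_k^3\epsilon_k.$$

*New values of $\xi$.* For the pairs (4.9), the numbers $\varrho_i$ of Lemma 2.1 are

$$\varrho_i=\frac{(z_i^\top p_i)^2}{\chi_i\tau_i\|p_i\|^2}=O_*(\eta_i^2/\kappa).$$

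For $i<0$ they agree with those used in Section 4.2. For each $i$, solve the triangular system

$$\sum_{l=i+1}^k\omega_{k,l}\,\xi'_{l,i}=\varrho_i\lambda_{k,i},\qquad k=\max\{0,i+1\},\dots,i+m,\tag{4.11}$$

in which $\xi'_{l,i}$ stands for the known number $z_i^\top p_l$ when $l<0$. The system has at most $m$ equations. By Lemma 4.2(b) and (c), $|\xi'_{l,i}|=O_*(\eta_i/\kappa)\le\theta\eta_i$.

*The fixed point.* Each coordinate of the map depends continuously on finitely many coordinates. By Theorem 2.1 the map has a fixed point, and there $y_k=g_{k+1}-g_k$.

For $k<0$ the search direction is $D_kp_k$ by definition. For $k\ge0$, put $r_i=\sum_{l=i}^k\omega_{k,l}c_{l,i}$ for $k-m\le i\le k$. By (4.6), (4.7) and (4.11), these vectors satisfy (2.4). The search direction is therefore $-r_k=-\omega_{k,k}\beta_{k,k}p_k=D_kp_k$. $\square$

### 4.4. Separation of the trial points

Fix the point given by Lemma 4.3, and put $x_{-m}=0$ and $x_{k+1}=x_k+s_k$. The trial points that backtracking must reject have the form $x_{k+1}+ts_k$ with $t\ge t_0:=1/\rho-1$.

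**Lemma 4.4.** *There is $c>0$, independent of the admissible sequence, such that for all $k,l\ge-m$ and $t\ge t_0$,*

$$\|x_k-x_l\|\ge c(\ell_k+\ell_l)\quad(k\ne l),\tag{4.12}$$

$$\|x_{k+1}+ts_k-x_l\|\ge c(t\ell_k+\ell_l).\tag{4.13}$$

*Proof.* Let $J$ be a nonempty finite interval of nonnegative indices, and put $s_J=\sum_{i\in J}s_i$. Let $u$ be a basis vector with $\bar\sigma_i=\pm u$ for some $i\in J$. Let $r$ be the largest residue modulo $P$ of such an $i$, and let $A$ be the sum of the $\ell_i$ over the indices of $J$ with residue $r$.

Every index of $J$ is within distance $P$ of one of these indices, so $\sum_{i\in J}\ell_i=O(A)$. All indices with residue $r$ have the same $\bar\sigma_i$. By (4.8),

$$|u^\top s_J|\ge\big(\rho\Gamma^r/2-O(\Gamma^{r-1})-O(\eta_0\Gamma^P)\big)A\ge c_\Gamma\sum_{i\in J}\|s_i\|,\tag{4.14}$$

where $c_\Gamma>0$ does not depend on $\eta_0$. If $J$ contains the residue $P-1$, the same computation shows that the angle between $s_J$ and $\bar\sigma_{P-1}$ is $O(1/\Gamma+\eta_0)$. We may take this angle to be at most $1/(8\sqrt m)$.

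For $k,l\ge0$, (4.12) follows from (4.14). For the other indices it holds because $e^\top s_i<0$ for all $i$, and $\ell_0/|e^\top s_i|=O_*(1)$ for $i<0$.

To prove (4.13), recall that vectors $a,b$ at an angle at least $\vartheta$ satisfy $\|a-b\|\ge\sin(\vartheta/2)(\|a\|+\|b\|)$. There are three cases.

*Case 1: $k,l\ge0$.* The case $l=k+1$ is immediate. Otherwise $x_l-x_{k+1}=\pm s_J$, where $J$ consists of the steps between these two iterates. By (4.12), it suffices to bound from below the angle between $x_l-x_{k+1}$ and $s_k$.

Suppose that some $i\in J$ has $\bar\sigma_i=\pm u$ with $u\perp\bar\sigma_k$. Then $|u^\top s_k|=O(\eta_0)\|s_k\|$, and (4.14) shows that the angle is at least $c_\Gamma/2$.

Suppose that there is no such $i$. Consecutive $\bar\sigma_i$ are parallel only at a pair $(a_j,b_j)$, so three possibilities remain:

- $J=\{k\}$;
- $J=\{k+1\}$ and $(\sigma_k,\sigma_{k+1})=(a_j,b_j)$;
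- $J=\{k-1,k\}$ and $(\sigma_{k-1},\sigma_k)=(a_j,b_j)$.

In the last of these, both indices lie in one period, so $\|s_k\|\ge2\|s_{k-1}\|$. In all three the angle exceeds $\pi/2$.

*Case 2: $l<0$ and $l\le k$.* Comparing the $e$-coordinates shows that the distance in (4.13) is at least $c'\ell_0$, for a constant $c'>0$. If $k<0$, it is at least $c'(1+t)\ell_0$, as required. If $k\ge0$, Case 1 with $l=0$ shows that it is also at least $c't\ell_k-O_*(\ell_0)$. A suitable convex combination of the two bounds gives (4.13).

*Case 3: $k<0$ and $l>k$.* The sum $\sum_{i=k+1}^{P-1}\|s_i\|$ is $O(\Gamma^P/\Gamma_1)\|s_k\|$. Since $\Gamma_1$ is large, this settles the case $l<P$.

For $l\ge P$, Lemma 4.2(c) and the angle estimate after (4.14) show that $s_k$ and $x_l-x_0$ make an angle at least $1/(8\sqrt m)$. Thus $\|ts_k-(x_l-x_0)\|$ is at least a fixed multiple of $t\|s_k\|$. The correction $\|x_0-x_{k+1}\|$ is at most half of this lower bound. Since $\ell_l\le\ell_k$, (4.13) follows. $\square$

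### 4.5. The lower bound

**Theorem 4.1.** *Let $m\ge4$, $n\ge m+1$, $\mu>0$ and $H_0=I$, with the other parameters arbitrary. There are positive constants $\bar\epsilon,c_0,L_0,C_0$, depending only on the parameters and satisfying $c_0\bar\epsilon^{3\mu}\le1/2$, with the following property. For every positive sequence satisfying (4.1), there are $f$ and $x_0$ that satisfy Assumption 3.1 with $L=L_0$ and $\Delta=C_0(1+S)$, and for which Algorithm 3.1 gives*

$$\|g_k\|\ge\epsilon_k/2\qquad\text{for all }k\ge0.$$

*Proof.* We may assume $n=m+1$. Further variables $x'$ can be started at zero, with $\|x'\|^2/2$ added to $f$. We may also prepend $P$ copies of $\bar\epsilon$ to the sequence. This decreases no term and adds a constant to $S$.

Take the orbit constructed above, and note that $c_0\bar\epsilon^{3\mu}=\nu\eta_0^6\le1/2$. From now on, constants may depend on all six choices of Section 4.1, but not on the indices or the sequence.

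The heights $\zeta_k=e^\top x_k$ decrease strictly. For $k\ge0$, the difference $\zeta_k-\zeta_{k+1}$ is comparable to $\eta_k^3\ell_k=\nu\eta_k^6\epsilon_k$, which is at least $\epsilon_k-\epsilon_{k+1}$. Let $\varphi$ interpolate the values $\varphi(\zeta_k)=\epsilon_k$ linearly. Extend it by $\bar\epsilon$ on the right, and by $0$ on the left if $\lim\zeta_k$ is finite. Then $\varphi$ is nonnegative, nondecreasing and Lipschitz. Its primitive $\Phi(\zeta)=\int_{-\infty}^\zeta\varphi$ satisfies

$$\Phi(\zeta_{-m})\le\sum_k\epsilon_k(\zeta_k-\zeta_{k+1})\le C(1+S).$$

Let $F$ be the closure of $\{x_k\}$, and let $c$ be the constant of Lemma 4.4. Let $b$ be a smooth function supported in the open unit ball and equal to $1$ near the origin. Define

$$f(x)=\Phi(e^\top x)+C_1d_F(x)^2+\sum_{k\ge-m}(g_k-\epsilon_ke)^\top(x-x_k)\;b\Big(\frac{x-x_k}{c\ell_k}\Big).$$

By (4.12), the terms of the sum have disjoint supports. Since $\|g_k-\epsilon_ke\|\le(\theta/\nu)\ell_k$, they and their Hessians are uniformly bounded. With Theorem 2.2, this shows that $f$ satisfies Assumption 3.1 as claimed, with starting point $x_{-m}$. Moreover,

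$$f(x_k)=\Phi(\zeta_k),\qquad\nabla f(x_k)=g_k.$$

We check that the steplength $\alpha_k$ is accepted. We have

$$f(x_{k+1})-f(x_k)\le\epsilon_{k+1}e^\top s_k\le(1-\nu)\epsilon_ke^\top s_k,\qquad g_k^\top s_k=(1+O_*(\theta))\epsilon_ke^\top s_k<0.$$

Since $\delta<1$, condition (3.1) holds when $\theta$ and $\nu$ are small.

Next we check that every larger trial steplength is rejected. By (4.13), a point $x=x_{k+1}+ts_k$ with $t\ge t_0$ lies outside all the supports, and $d_F(x)\ge c_1ct\ell_k$. Also $\epsilon_k|e^\top s_k|\le C\ell_k^2$. Therefore

$$f(x)-f(x_k)\ge\big(C_1c_1^2c^2t^2-C(1+t)\big)\ell_k^2>0$$

for a sufficiently large constant $C_1$, and (3.1) fails at $x$.

By Lemma 4.3 and induction, Algorithm 3.1 started at $x_{-m}$ generates exactly the points $x_k$. Its $j$-th gradient is $g_{j-m}$, whose norm is at least $\epsilon_{j-m}/2\ge\epsilon_j/2$. $\square$

**Theorem 4.2.** *Let $m\ge4$, $n\ge m+1$, $\mu>0$ and $H_0=I$, with the other parameters arbitrary.*

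*(a) There are constants $L$ and $\Delta$, depending only on the parameters, with the following property. For every sufficiently small $\epsilon>0$, there are a function $f$ with bounded level sets and a point $x_0$, satisfying Assumption 3.1, for which Algorithm 3.1 has*

$$N(\epsilon)\ge\epsilon^{-2-3\mu}.$$

*(b) There are a single function $f$, bounded below and with Lipschitz gradient, a point $x_0$ and a constant $c>0$, for which Algorithm 3.1 gives*

$$\|g_k\|\ge c\,(k\ln^2k)^{-1/(2+3\mu)}\qquad\text{for all }k\ge2.$$

*Proof.* (a) Define $\epsilon_0=\bar\epsilon$ and $\epsilon_{k+1}=\epsilon_k-c_0\epsilon_k^{1+3\mu}$. This sequence tends to zero, its consecutive ratios are at least $1/2$, and

$$\sum_k\epsilon_k^{2+3\mu}=c_0^{-1}\sum_k\epsilon_k(\epsilon_k-\epsilon_{k+1})\le\bar\epsilon^2/c_0.$$

For small $\epsilon$, some term lies in $(2\epsilon,4\epsilon]$. Repeat that term $\lceil\epsilon^{-2-3\mu}\rceil$ more times. The new sequence is admissible, and its sum $S$ is bounded independently of $\epsilon$. Theorem 4.1 gives the bound on $N(\epsilon)$.

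To make the level sets bounded, add $\operatorname{dist}(x,\Omega)^2$ to $f$, where $\Omega$ is a ball containing all iterates and trial points of the first $\lceil\epsilon^{-2-3\mu}\rceil$ iterations. These iterations are unchanged, the Lipschitz constant grows by at most $2$, and the gap does not grow.

(b) Put $\omega(x)=(x\ln^2x)^{-1/(2+3\mu)}$ and $\epsilon_k=\bar\epsilon\,\omega(k+k_0)/\omega(k_0)$. Then $S<\infty$. For large $k_0$ we have $\epsilon_k-\epsilon_{k+1}\le2\epsilon_k/(k+k_0)$, and $(k+k_0)\epsilon_k^{3\mu}$ increases from the value $k_0\bar\epsilon^{3\mu}\ge2/c_0$. Hence (4.1) holds, and Theorem 4.1 applies. $\square$

## 5. Conclusions

For $\mu>0$, $m\ge4$, $n\ge m+1$ and $H_0=I$, and for all sufficiently large $L$ and $\Delta$, Theorems 3.1(a) and 4.2(a) show that the algorithm of [17] has worst-case complexity $\Theta(\epsilon^{-2-3\mu})$. The functions in Theorem 4.2(a) satisfy the assumptions of [17], so the convergence theorem there admits no better rate.

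On the same class, the Wolfe and full memory versions have a worst-case iteration count that is smaller by a factor of order at least $\epsilon^{-\mu}$. By Remark 3.1, the Wolfe version also needs fewer gradient evaluations in the worst case, although saving such evaluations was the reason for backtracking. If the tolerance is known in advance, the loss can be avoided: with $H_0=\epsilon^\mu I$ we have $T=O(1)$, and (3.4) gives $O(\epsilon^{-2-2\mu})$.

Our lower bound does not cover $m\le3$, for which the sharp exponent remains open, or initial matrices that are rescaled at each iteration. It also makes no claim about the particular quartic used for eigenvalue computations in [17].
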